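# Exact Minimax Regret of Differentially Private Online Linear Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private continual counting is studied down to its constants because private online learners are built from it. So far this connection has run in one direction: a better counter gives a better learner, but a learner need not count. We show that, for linear losses and oblivious adversaries, every private learner pays the counting error, constant included. On the $d$-dimensional Euclidean ball, with $n$ rounds and $\frac{\mu^2}{2}$-zero-concentrated differential privacy, the minimax regret is
$$
(1+o(1))\sqrt{\,n+\Big(\frac{2\kappa}{\pi}\ln\frac n\kappa\Big)^2},\qquad \kappa=\frac{\sqrt d}{\mu},
$$
as $d$ and $n/\kappa$ tend to infinity. The first term is the squared non-private minimax regret. The second is, to leading order, the mean squared error of the square-root counter of Henzinger, Upadhyay, and Upadhyay (SODA 2023) on a stream of length $(n/\kappa)^2$. In every dimension the formula holds up to a universal constant.

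For losses drawn from an arbitrary workload $W$, we show that in the high-privacy regime $\sqrt d$ is replaced by the factorization norm $\gamma_{\mathrm F}(W)$. We also determine the regret under $(\varepsilon,\delta)$-differential privacy up to a constant, including its dependence on $\delta$. The lower bounds use a random stream whose correlations decay inversely with the time lag. Its sum is large, yet a private learner's gain on it is bounded by the norm of the Hilbert matrix.

## 1 Introduction

Large deployments of private federated learning use the differentially private follow-the-regularized-leader algorithm of Kairouz, McMahan, Song, Thakkar, Thakurta, and Xu [KMS+21], and its refinement by Denisov, McMahan, Rush, Smith, and Thakurta [DMR+22]. These algorithms see the data only through noisy prefix sums. Their guarantees therefore depend on the error of *continual counting*.

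That error is now well understood. Henzinger, Upadhyay, and Upadhyay [HUU23] analyzed the square-root factorization of Fichtenberger, Henzinger, and Upadhyay [FHU23]. They showed that its root mean squared error is $\frac{\ln n}{\pi}+O(1)$ times the noise multiplier, and that no Gaussian matrix mechanism improves the leading term. They then derived a regret bound for private online learning from it. Henzinger, Kalinin, Upadhyay, and Upadhyay [HKUU26] have since found the optimal additive constant. Bairaktari, Dahl, and Larsen [BDL26] and Harrison and Leeman [HL26] proved tight lower bounds for the maximum error and for pure privacy.

Less is known about the learning problem that motivates this work, even in its basic case of linear losses on the Euclidean ball. Without privacy, Abernethy, Bartlett, Rakhlin, and Tewari [ABRT08] showed that the minimax regret is exactly $\sqrt n$ for $d\ge3$. With privacy, let $\kappa$ be the norm of the Gaussian noise needed to release one sum. The reduction of Agarwal and Singh [AS17], run with the square-root counter, gives regret $O(\sqrt n+\kappa\log n)$. To our knowledge, the best lower bound is $\Omega(\sqrt n+\kappa)$, whose second term comes from the batch problem [BST14]. This leaves two questions.

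1. Is the logarithm necessary? A learner publishes only a point of the ball and is judged only by its total gain. It may forget, restart, or process its input nonlinearly, so lower bounds for counting do not apply to it.
2. Does the constant $1/\pi$ limit learning, or only one way of learning?

We answer both. The logarithm is necessary for every learner, and in high dimension a learner built on the square-root counter has the optimal leading constant.

### 1.1 Problem Statement and Our Contributions

Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$. Let $\mathcal X\subseteq\mathbb B$ be a compact symmetric convex set that contains a unit vector. In round $t$, a learner outputs $\theta_t\in\mathbb B$, computed from $x_1,\dots,x_{t-1}$ and its own coins. It then receives $x_t\in\mathcal X$ and gains $\langle\theta_t,x_t\rangle$. The stream is fixed in advance. The (unnormalized) regret against the best fixed point of $\mathbb B$ is
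$$
\Big\|\sum_{t=1}^n x_t\Big\|-\mathbb E\sum_{t=1}^n\langle\theta_t,x_t\rangle .
$$
As in [KMS+21], two streams are *neighbors* if one arises from the other by replacing one entry with $0$. A learner is *$\mu$-private* if $(\theta_1,\dots,\theta_n)$ satisfies $\frac{\mu^2}{2}$-zero-concentrated differential privacy (zCDP). We write $\mathcal R(\mathcal X,n,\mu)$ for the infimum, over all $\mu$-private learners, of the worst-case regret. The letter $C$ denotes sufficiently large absolute constants.

#### 1.1.1 Main Result

**Theorem 1.** *Let $\kappa=\sqrt d/\mu$, $\ell=\ln(n/\kappa)$ and $\mathcal E=\frac2\pi\kappa\ell$. If $\ell\ge1$, then*
$$
\Big(1-\frac Cd-\frac{C\ln(2\ell)}{\ell}\Big)\sqrt{n+\mathcal E^2}\ \le\ \mathcal R(\mathbb B,n,\mu)\ \le\ \sqrt{n+(\mathcal E+2\kappa)^2}.
$$
*Moreover, $\mathcal R(\mathbb B,n,\mu)\ge(\sqrt n+\mathcal E)/C$ for every $d\ge1$.*

The $d$-dimensional square-root counter on $N$ steps has mean squared error $\kappa^2\big(\frac{\ln N}{\pi}+O(1)\big)^2$. With $N=(n/\kappa)^2$, Theorem 1 therefore reads
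$$
(\text{private regret})^2\ \sim\ (\text{non-private regret})^2+(\text{mean squared error of counting}).
$$
For example, if $\mu=1$ and $d=n$, the minimax regret is $(1+o(1))\frac1\pi\sqrt n\ln n$. In high dimension, regret $(1+o(1))\sqrt n$ is achievable exactly when $d=o(\mu^2n/\ln^2n)$.

The upper bound is attained by a Gaussian mechanism, so the theorem also holds for $\mu$-Gaussian differential privacy. Letting neighbors differ arbitrarily in one entry changes $\mu$ by a factor of at most two.

#### 1.1.2 Other Contributions

**Contribution 1: The factorization norm governs every workload.** For $W\in\mathbb R^{d\times m}$, let $\|W\|_{1\to2}$ be its largest column norm, and let $\mathcal X_W$ be the convex hull of its columns and their negatives. The factorization norm studied in [HUU23] is
$$
\gamma_{\mathrm F}(W)=\min\{\|F\|_{\mathrm F}\|R\|_{1\to2}:FR=W\}.
$$

**Theorem 2.** *Let $\|W\|_{1\to2}=1$ and $\mu\le1$. Let $\kappa=\gamma_{\mathrm F}(W)/\mu$, $\ell=\ln(n/\kappa)$ and $\mathcal E=\frac2\pi\kappa\ell$. If $\ell\ge C\ln(2d)$, then $\mathcal R(\mathcal X_W,n,\mu)=\Theta(\sqrt n+\mathcal E)$ with absolute constants, and*
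$$
\Big(1-C\mu-\frac{C}{\gamma_{\mathrm F}(W)}-\frac{C\ln(d\ell)}{\ell}\Big)\mathcal E\ \le\ \mathcal R(\mathcal X_W,n,\mu)\ \le\ \sqrt{n+(\mathcal E+2\kappa)^2}.
$$

The two sides agree to leading order when $\mathcal E\gg\sqrt n$ and the three error terms tend to zero.

**Contribution 2: A tight bound under approximate privacy.** Here we determine the order of the regret, though not its constant.

**Theorem 3.** *Let $n^{-1/8}\le\varepsilon\le1$, $\exp(-n^{1/8})\le\delta\le n^{-4}$ and $\kappa=\sqrt{d\ln(1/\delta)}/\varepsilon$. If $n\ge C\kappa$, then the minimax regret of $(\varepsilon,\delta)$-differentially private learners on $\mathcal X=\mathbb B$ is $\Theta\big(\sqrt n+\kappa\ln(n/\kappa)\big)$.*

**Contribution 3: Oblivious streams are harder than stochastic ones.** Asi, Koren, Liu, and Talwar [AKLT24] raised the question of whether private online and private stochastic optimization have the same rates. Theorem 1 and the following routine bound separate them already for linear losses.

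**Proposition 4.** *Some $\mu$-private learner has expected regret $O(\sqrt n+\sqrt d/\mu)$ on every i.i.d. stream in $\mathbb B$.*

For prediction from experts, the oblivious regret was recently determined up to polylogarithmic factors [LY26, Few26], following Asi, Feldman, Koren, and Talwar [AFKT23]. Lower bounds that grow with the horizon are also known for the number of mistakes in private realizable classification [CLN+24, San26].

Our lower bounds remain valid for convex losses and for adaptive adversaries, but we do not claim that they are tight there. The exact constant in fixed dimension also remains open.

### 1.2 Our Techniques

**Upper bound.** We combine the square-root counter with the minimax strategy of [ABRT08]. We use the observation of [AS17] that, for linear losses, only the marginal law of the noise matters. We also batch the rounds, as in [AKLT24]. This part is short, and the main work is in the lower bound.

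**A stream that cannot be followed.** We draw a block of vectors whose hidden biases have covariance $K_{ts}=a/(|t-s|+B)$. The squared length of their sum is governed by the sum of all entries of $K$, which contains a logarithm.

Gaussian integration by parts writes the learner's gain as $\sum_{t,s}K_{ts}\,\mathbb E\langle\psi_t,\xi_s\rangle$. Here $\psi_t$ is a contraction of the $t$-th output and $\xi_s$ is the score of the $s$-th input. Privacy limits what the outputs reveal about each score. This step comes from the fingerprinting and score-attack literature [BUV14, DSS+15, CWZ23, LT25].

The new step uses causality. The terms with $s>t$ vanish, so we may change the upper triangle of $K$ at will. We complete its lower triangle to the Hilbert matrix $a/(t-s+B)$, whose norm is at most $\pi a$ and contains no logarithm. The Hilbert matrix is the classical witness that triangular truncation is unbounded [KP70].

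**Obtaining the constant.** A block that concedes gain $q$ moves the sum by about $\sqrt{2q\mathcal E}$. One block therefore gives regret only $\max_q(\sqrt{2q\mathcal E}-q)=\mathcal E/2$. We instead use many blocks, and add to each a drift in the direction of the current sum $S$. The learner must divide its unit norm between following the drift and following the block. For the right drift, its total gain is at most the increase of $\sqrt{\|S\|^2+\mathcal E^2}$. We start at $\|S\|\approx\sqrt n$ and stop when $\|S\|\gg\mathcal E$, which leaves regret $\sqrt{n+\mathcal E^2}$.

**Outline of the paper.** Section 2 collects preliminaries. Section 3 analyzes one block. Section 4 proves all the zCDP upper bounds for worst-case streams, a general lower bound, and Theorem 1. Sections 5, 6 and 7 prove Theorem 2, Theorem 3 and Proposition 4.

## 2 Notations and Preliminaries

Vector norms are Euclidean, and $\|\cdot\|_{\mathrm{op}}$ is the spectral norm. The function $\tanh$ acts on vectors coordinatewise.

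### 2.1 Linear Algebra

**Fact 5** ([FHU23, HUU23]). *Let $f(k)=4^{-k}\binom{2k}{k}$, and let $A$ be the lower-triangular $N\times N$ matrix with $A_{ij}=f(i-j)$ for $i\ge j$. Then $A^2$ is the lower-triangular all-ones matrix.*

Since $f(k)^2\le1/(\pi k)$ for $k\ge1$, every row and column of $A$ has squared norm at most
$$
\Gamma_N:=1+\frac{1+\ln N}{\pi}.
$$

**Fact 6** (dual form of $\gamma_{\mathrm F}$; [HUU23], see also [HKUU26, Lemma 2.1]). *If $W$ has columns $w_1,\dots,w_m$, then*
$$
\gamma_{\mathrm F}(W)=\max_p\ \operatorname{Tr}\Big[\Big(\sum_jp_jw_jw_j^{\top}\Big)^{1/2}\Big],
$$
*where $p$ ranges over probability vectors.*

**Fact 7.** *Let $B\in\{\frac12,\frac32,\dots\}$. The $T\times T$ matrix $\big(\frac1{|t-s|+B}\big)$ is positive semidefinite, and its entries sum to at least $2T\big(\ln\frac T{B+1}-1\big)$. The matrix $\big(\frac1{t-s+B}\big)$ has spectral norm at most $\pi$.*

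*Proof.* We have $\frac1{|k|+B}=\int_0^1u^{|k|}u^{B-1}\,du$, and $(u^{|t-s|})$ is positive semidefinite for $u\in[0,1]$. The sum of the entries is at least
$$
2\sum_{k=1}^T\frac{T-k}{k+B}\ge2T\Big(\sum_{k=1}^T\frac1{k+B}-1\Big)\ge 2T\Big(\ln\frac T{B+1}-1\Big).
$$
Finally, $\frac1{k+B}=\frac1{2\pi}\int_0^{2\pi}i\pi e^{-iBu}e^{-iku}\,du$ for every integer $k$. So the second matrix is a section of a Toeplitz operator whose symbol has modulus $\pi$. ∎

### 2.2 Gaussian Vectors

**Fact 8** (covariance identity [HPS98]). *Let $G,G'$ be independent with law $N(0,K)$, and let $G^u=uG+\sqrt{1-u^2}\,G'$. For smooth $f_1,f_2$ with bounded gradients,*
$$
\operatorname{Cov}(f_1(G),f_2(G))=\int_0^1\mathbb E\langle K\nabla f_1(G),\nabla f_2(G^u)\rangle\,du .
$$

We also use the Gaussian Poincaré inequality: $\operatorname{Var}f(Z)\le\mathbb E\|\nabla f(Z)\|^2$ for a standard Gaussian vector $Z$ and Lipschitz $f$.

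### 2.3 Differential Privacy

Call two distributions *close* if their Rényi divergences of order $\alpha$, in both directions, are at most $\alpha\mu^2/2$ for all $\alpha>1$. A learner is $\mu$-private if neighboring streams give close output laws [BS16]. We use the following standard properties.

- Close distributions have Kullback–Leibler divergence at most $\mu^2/2$.
- Closeness is preserved by post-processing, and by mixing close pairs with common weights.
- Adding $N(0,s^2\mu^{-2}I)$ to a function of $\ell_2$-sensitivity $s$ is $\mu$-private.

## 3 A Stream That Private Learners Cannot Follow

We first isolate what we need from the distribution of a single input.

**Definition 9** (channel). Let $\Delta\neq0$ be a diagonal $d\times d$ matrix with nonnegative entries. A *channel* on $\mathcal X$ is a family $(P_g)_{g\in\mathbb R^d}$ of distributions with a common finite support in $\mathcal X$, such that each $P_g(y)$ is smooth in $g$ with bounded gradient, and
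$$
\mathbb E_{y\sim P_g}\,y=\Delta\tanh g .
$$
Its *score* is $\xi_g(y)=\Delta\nabla_g\ln P_g(y)$, which has mean zero under $P_g$.

The channel has *leakage $\tau$* if the following holds for every $g$ and every family of laws $(Q_y)$ that are all close to one law $Q$: if $y\sim P_g$ and $\Theta\sim Q_y$, then
$$
\mathbb E\,\big\|\mathbb E[\xi_g(y)\mid\Theta]\big\|^2\le\tau^2 .
$$
For such a channel we write
$$
h=\|\Delta\|_{\mathrm F}^2,\qquad r=h/\|\Delta\|_{\mathrm{op}}^2,\qquad\kappa=h/\tau,
$$
and we let $\Pi$ be the orthogonal projection onto the range of $\Delta$.

**The block.** Fix a channel, an integer $T\ge1$, and reals $q>0$ and $0<\beta\le\frac14$. Let $a=q/(\pi T\tau)$. Let $B$ be the least element of $\{\frac12,\frac32,\dots\}$ with $B\ge a/\beta$, and let
$$
K_{ts}=\frac a{|t-s|+B},\qquad s,t\in[T].
$$
Independently for each $i\in[d]$, draw $(G_{t,i})_{t\in[T]}\sim N(0,K)$. Given $G$, draw $y_t\sim P_{G_t}$ independently for $t\in[T]$. We call $y_1,\dots,y_T$ a *$(T,q,\beta)$-block*. Its sum $Y=\sum_ty_t$ has mean zero.

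**Lemma 10** (the gain is small). *Let a randomized algorithm map $y_1,\dots,y_T$ to $\Theta=(\theta_1,\dots,\theta_T)\in\mathbb B^T$. Assume that*

1. *$\theta_t$ depends only on $y_1,\dots,y_t$ and the algorithm's coins, and*
2. *for each $s$ and each fixing of $(y_t)_{t\ne s}$, the laws of $\Theta$ for the different values of $y_s$ are all close to one law.*

*Let $\bar\theta=\frac1T\sum_t\mathbb E\theta_t$. Then*
$$
\sum_{t=1}^T\mathbb E\langle\theta_t,\Delta\tanh G_t\rangle\le q\sqrt{1-\|\bar\theta\|^2}.
$$
*If, for every $t$, the output $\theta_t$ does not depend on $y_t$, then the left side equals $\sum_t\mathbb E\langle\theta_t,y_t\rangle$.*

*Proof.* The last claim follows by conditioning on $G$. For the inequality, put $\phi_t=\theta_t-\bar\theta$. Since $\mathbb E\tanh G_t=0$, we may replace $\theta_t$ by $\phi_t$. Also $\sum_t\mathbb E\|\phi_t\|^2\le T(1-\|\bar\theta\|^2)$.

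*Integration by parts.* Let $f_{t,i}(G)=\mathbb E[\phi_{t,i}\mid G]$. This is a finite linear combination of the products $\prod_sP_{G_s}(y_s)$. Hence, with $\xi_s=\xi_{G_s}(y_s)$,
$$
\Delta_{ii}\frac{\partial f_{t,i}}{\partial G_{s,i}}=\mathbb E[\phi_{t,i}\,\xi_{s,i}\mid G].
$$
Apply Fact 8 to $f_{t,i}$ and $\tanh G_{t,i}$, multiply by $\Delta_{ii}$, and sum over $i$. We obtain
$$
\mathbb E\langle\phi_t,\Delta\tanh G_t\rangle=\sum_{s=1}^TK_{ts}\,\mathbb E\langle\psi_t,\xi_s\rangle, \tag{1}
$$
where $\psi_{t,i}=\omega(G_{t,i})\phi_{t,i}$ and
$$
\omega(z)=\int_0^1\mathbb E\tanh'\!\big(uz+\sqrt{1-u^2}\,G'_{t,i}\big)\,du\in[0,1].
$$
In particular, $\|\psi_t\|\le\|\phi_t\|$.

*Causality.* Let $s>t$. Given $G$, the score $\xi_s$ has mean zero and is independent of $\psi_t$, so $\mathbb E\langle\psi_t,\xi_s\rangle=0$. The matrix $H_{ts}=a/(t-s+B)$ agrees with $K$ for $s\le t$. Therefore (1) remains true with $H$ in place of $K$.

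*Privacy.* The vector $\psi_t$ is a function of $(G,\Theta)$. So we may also replace $\xi_s$ by $\eta_s=\mathbb E[\xi_s\mid G,\Theta]$. Given $G$, the other inputs are independent of $y_s$. Averaging assumption 2 over them shows that, for fixed $G$, the laws of $\Theta$ given $(G,y_s)$ are all close to one law. Hence $\mathbb E\|\eta_s\|^2\le\tau^2$.

By Fact 7 and the Cauchy–Schwarz inequality,
$$
\sum_{t,s}H_{ts}\,\mathbb E\langle\psi_t,\eta_s\rangle
\le\pi a\Big(\sum_t\mathbb E\|\psi_t\|^2\Big)^{1/2}\Big(\sum_s\mathbb E\|\eta_s\|^2\Big)^{1/2}
\le\pi aT\tau\sqrt{1-\|\bar\theta\|^2}.
$$
Since $\pi aT\tau=q$, the lemma follows. ∎

**Lemma 11** (the sum is large). *Suppose that*
$$
L:=-1-\ln\Big(\frac2T+\frac{q\kappa}{\beta hT^2}\Big)>0 .
$$
*Then:*

1. $\mathbb E\|Y\|\ge\frac15\sqrt{2q\kappa L/\pi}$.
2. *For every unit vector $v$ in the range of $\Delta$,*
$$
\big(\mathbb E\|(\Pi-vv^\top)Y\|\big)^2\ge\Big(1-2\beta-\frac2r\Big)\frac{2q\kappa L}{\pi}.
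$$

*Proof.* Let $V=\sum_{s,t}K_{ts}$. Since $B+1\le2+a/\beta$, Fact 7 gives
$$
hV\ge2ahTL=\frac{2q\kappa L}{\pi}. \tag{2}
$$
Let $U=\sum_t\tanh G_t$, so that $\mathbb E[Y\mid G]=\Delta U$. By Jensen's inequality, it suffices to prove both claims for $\Delta U$ in place of $Y$.

The coordinates of $U$ are i.i.d. with mean zero. Let $\sigma^2$ be their variance. We have $K_{tt}\le\beta$ and $\tanh'(z)\tanh'(z')\ge1-z^2-z'^2$. So Fact 8 gives
$$
\sigma^2\ge(1-2\beta)V\ge V/2 .
$$
Write $G_{\cdot,i}=K^{1/2}Z_i$ with $Z_i$ standard Gaussian. Since $K$ has nonnegative entries and $0\le\tanh'\le1$, we have $\|\nabla_{Z_i}U_i\|^2\le V$. Thus $U$ is a $\sqrt V$-Lipschitz function of $(Z_1,\dots,Z_d)$.

For claim 1, the Poincaré inequality applied to $U_1^2$ gives $\mathbb EU_1^4\le\sigma^4+4V\sigma^2\le9\sigma^4$. Hölder's inequality then gives
$$
\mathbb E|U_1|\ge\frac{\sigma^3}{(\mathbb EU_1^4)^{1/2}}\ge\frac\sigma3\ge\frac{\sqrt V}5 .
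$$
Jensen's inequality for the vector $(|U_i|)_i$ gives $\mathbb E\|\Delta U\|\ge\sqrt h\,\mathbb E|U_1|$. Now use (2).

For claim 2, let $P=\Pi-vv^\top$. Then
$$
\mathbb E\|P\Delta U\|^2=\sigma^2\big(h-\|\Delta v\|^2\big)\ge\Big(1-2\beta-\frac1r\Big)hV .
$$
The Poincaré inequality gives $\operatorname{Var}\|P\Delta U\|\le\|\Delta\|_{\mathrm{op}}^2V=hV/r$. Subtract and use (2). (If $1-2\beta-2/r<0$, the claim is trivial.) ∎

## 4 Proof of the Bounds on the Minimax Regret

### 4.1 Proof of the Upper Bound

Suppose that every $x\in\mathcal X$ can be written as $Fx'$ with $\|x'\|\le1$, and let $\kappa=\|F\|_{\mathrm F}/\mu\le n$. For Theorem 1 we take $F=I$. For Theorem 2 we take an optimal factorization $W=FR$ with $\|R\|_{1\to2}=1$. We may choose $x'=F^+x$, where $F^+$ is the pseudoinverse.

**The learner.** Divide the rounds into $N=\lceil n/k\rceil$ consecutive batches of lengths $k_j\le k$. Let $X_j$ be the sum of the inputs in batch $j$. Put $S_j=X_1+\dots+X_j$ and $v_j=\sum_{i\ge j}k_i^2$.

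1. Draw independent $z_1,\dots,z_N\sim N(0,\Gamma_N\mu^{-2}I)$.
2. For $0\le j<N$, form $F\sum_{i\le j}A_{ji}z_i$. Add independent Gaussian noise to it so that the result $Z_j$ has law $N(0,\Gamma_N^2\mu^{-2}FF^\top)$.
3. Throughout batch $j$, output
$$
\frac{S_{j-1}+Z_{j-1}}{\sqrt{\|S_{j-1}+Z_{j-1}\|^2+v_j}} .
$$

Step 2 is possible because the rows of $A$ have squared norm at most $\Gamma_N$.

**Privacy.** The sequence $\big(\sum_iA_{ji}F^+X_i\big)_{j\in[N]}$ has sensitivity at most $\sqrt{\Gamma_N}$, so adding $(z_j)$ to it is $\mu$-private. Applying $A$ and $F$ to the result gives $S_j+F\sum_iA_{ji}z_i$, by Fact 5. Everything else is post-processing.

**Regret.** For any vector $s$, the bound $\|X_j\|\le k_j$ and concavity of the square root give
$$
\sqrt{\|s+X_j\|^2+v_{j+1}}\le\sqrt{\|s\|^2+v_j+2\langle s,X_j\rangle}\le\sqrt{\|s\|^2+v_j}+\frac{\langle s,X_j\rangle}{\sqrt{\|s\|^2+v_j}} .
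$$
Let $Z$ be a single vector with the common law of the $Z_j$, and set $s=S_{j-1}+Z$. The stream is fixed, so the expectation of the last term is the learner's expected gain in batch $j$. Sum over $j$, and use $\|S_N\|\le\mathbb E\|S_N+Z\|$ and $v_1\le nk$. The regret is at most
$$
\mathbb E\sqrt{nk+\|Z\|^2}\le\sqrt{nk+\kappa^2\Gamma_N^2}. \tag{3}
$$
Take $k=\lceil\kappa^2/n\rceil$. Then $nk\le n+\kappa^2$ and $N\le2e^{2\ell}$, so $\kappa\Gamma_N\le\mathcal E+1.6\kappa$. Since $\kappa^2+(\mathcal E+1.6\kappa)^2\le(\mathcal E+2\kappa)^2$, the upper bounds in Theorems 1 and 2 follow. ∎

**Remark.** Neither error term in Theorem 1 can be dropped. Suppose $\kappa^2\ge n$. Taking $k=\lceil\kappa^2\ell/n\rceil$ in (3) gives regret at most $\big(1-\frac{\ln\ell}{2\ell}+O(\frac1\ell)\big)\mathcal E$. The left side of (3) is also at most $\sqrt{nk}+\mathbb E\|Z\|$, and $\mathbb E\|Z\|=(1-\Theta(1/d))\kappa\Gamma_N$.

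### 4.2 Proof of the Lower Bounds

**Proposition 12.** *Fix a channel on $\mathcal X$, with $h,r,\kappa$ as in Definition 9. Put $\ell=\ln(n/\kappa)$ and $\mathcal E=\frac2\pi\kappa\ell$. Let $0<b\le\min\{h,1\}$ be such that $\mathcal X$ contains every vector of norm at most $b$ in the range of $\Delta$. Suppose that $\ell\ge C\ln(2/b)$, and let*
$$
\zeta=\frac1r+\frac{\ln(\ell/b)}{\ell}.
$$
*Then $\mathcal R=\mathcal R(\mathcal X,n,\mu)$ satisfies:*

1. $\mathcal R\ge(\sqrt n+\mathcal E)/C$.
2. $\mathcal R\ge(1-C\zeta)\,\mathcal E$.
3. *If $\mathcal X=\mathbb B$, $d\ge2$ and $\Pi=I$, then $\mathcal R\ge(1-C\zeta)\sqrt{n+\mathcal E^2}$.*

*Proof.* We construct random streams that are independent of the learner's coins. A lower bound on the expected regret on such a stream is a lower bound on the worst-case regret.

Two classical streams give every learner expected gain zero. The first multiplies a fixed unit vector by independent random signs. It gives $\mathcal R\ge\sqrt{n/2}$ by Khintchine's inequality. The second is the *orthogonal walk*, available under the assumptions of part 3. Each of its steps is a random sign times a unit vector orthogonal to the current sum. After $t$ steps its sum has norm exactly $\sqrt t$, so $\mathcal R\ge\sqrt n$.

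If $\kappa\ell^2\le\sqrt n$, then $\mathcal E\le\sqrt n/\ell$, and these two bounds imply all three parts. We therefore assume
$$
\sqrt n<\kappa\ell^2,\qquad\text{equivalently}\qquad n>e^{2\ell}/\ell^4. \tag{4}
$$

**Part 1.** Use one $(n,q,\frac14)$-block with $q=\kappa\ell/200$. By (4),
$$
\frac2n+\frac{4q\kappa}{hn^2}\le\frac{3\ell^4}{b}e^{-2\ell},
$$
so $L\ge\ell$. Lemma 11 gives $\mathbb E\|Y\|\ge\kappa\ell/100$. Assumption 2 of Lemma 10 holds, with the law obtained by replacing $y_s$ with $0$. So the learner gains at most $q$, and $\mathcal R\ge\kappa\ell/200$. Together with $\mathcal R\ge\sqrt{n/2}$, this proves part 1.

**Parts 2 and 3: parameters.** Let $\Lambda=(1-C_0\zeta)\mathcal E$, with an absolute constant $C_0$ fixed below. We may assume $C_0\zeta<1$. Put
$$
\beta=\frac1\ell,\qquad q=\beta\Lambda,\qquad J=\lceil2\ell\ln\ell\rceil,\qquad T=\Big\lfloor\frac n{\ell^5}\Big\rfloor .
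$$
Since $\ell$ is large and (4) holds,
$$
T\ge\frac n{2\ell^5},\qquad JT\le\frac n{\ell^2},\qquad\ell\le(1+\beta)^J\le2\ell^2,\qquad q\le\kappa .
$$
For a $(T,q,\beta)$-block we therefore have
$$
\frac2T+\frac{q\kappa}{\beta hT^2}\le\frac{8\ell^{11}}{b}e^{-2\ell},
$$
so $L\ge2\ell-O(\ln(\ell/b))$, with a constant that does not depend on $C_0$. By Lemma 11, for every unit $v$ in the range of $\Delta$,
$$
(1-\beta)^2\big(\mathbb E\|(\Pi-vv^\top)Y\|\big)^2\ge(1-O(\zeta))\,2q\mathcal E\ge(2\beta+\beta^2)\Lambda^2. \tag{5}
$$
The last step holds for large $C_0$, because its right side equals $(1+\frac\beta2)(1-C_0\zeta)\,2q\mathcal E$.

**The stream.** The first $n-JT$ rounds form a prefix. For part 2 the prefix is all zero, and we set $\rho_0=0$. For part 3 it is the orthogonal walk, and we set $\rho_0=\sqrt{n-JT}$. Define the deterministic numbers
$$
\Phi_j=(1+\beta)^j\sqrt{\rho_0^2+\Lambda^2},\qquad\rho_j=\sqrt{\Phi_j^2-\Lambda^2}\qquad(0\le j\le J).
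$$
They satisfy
$$
\rho_j^2=(1+\beta)^2\rho_{j-1}^2+(2\beta+\beta^2)\Lambda^2. \tag{6}
$$

The prefix is followed by $J$ phases of $T$ rounds each. Let $S_j$ be the sum of all inputs through phase $j$, with $S_0$ the sum of the prefix. In phase $j$, let $v$ be the direction of $\Pi S_{j-1}$. If that vector is zero, let $v$ be any unit vector in the range of $\Delta$. Draw a fresh $(T,q,\beta)$-block, and give the learner
$$
x_t=\beta\cdot\frac{\rho_{j-1}}{T}\,v+(1-\beta)\,y_t,\qquad t\in[T].
$$
These inputs lie in $\mathcal X$. Indeed, (4) gives $\rho_{j-1}\le2\ell^2(\sqrt n+\kappa\ell)\le4\kappa\ell^4$. Hence $\rho_{j-1}/T\le8\ell^9e^{-\ell}\le b$, and $x_t$ is a convex combination of two points of $\mathcal X$.

**The sum.** We show by induction that $\mathbb E\|\Pi S_j\|\ge\rho_j$. This holds for $j=0$. Condition on the inputs before phase $j$, and put $s=\|\Pi S_{j-1}\|$. Then $\|\Pi S_j\|$ is the Euclidean norm of the pair
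$$
\Big(s+\beta\rho_{j-1}+(1-\beta)\langle v,Y\rangle,\ \ (1-\beta)\|(\Pi-vv^\top)Y\|\Big).
$$
By Jensen's inequality, $\mathbb EY=0$ and (5), its conditional expectation is at least
$$
\sqrt{(s+\beta\rho_{j-1})^2+(2\beta+\beta^2)\Lambda^2}.
$$
This function is convex and increasing in $s\ge0$. Since $\mathbb Es\ge\rho_{j-1}$, equation (6) completes the induction.

**The gain.** The expected gain on the prefix is zero. For phase $j$, condition on the earlier inputs but not on the learner's outputs. This fixes $v$. Replacing one input of the phase by $0$ gives a law of the phase's outputs that does not depend on the corresponding $y_s$. So Lemma 10 applies, and the conditional expected gain in the phase is at most
$$
\beta\rho_{j-1}\|\bar\theta\|+\beta\Lambda\sqrt{1-\|\bar\theta\|^2}\le\beta\sqrt{\rho_{j-1}^2+\Lambda^2}=\Phi_j-\Phi_{j-1}.
$$
The total expected gain is thus at most $\Phi_J-\Phi_0$. Consequently
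$$
\mathcal R\ge\rho_J-\Phi_J+\Phi_0=\Phi_0-\frac{\Lambda^2}{\Phi_J+\rho_J}\ge\Big(1-\frac1\ell\Big)\sqrt{\rho_0^2+\Lambda^2},
$$
where we used $\Lambda\le\Phi_0$ and $\Phi_J\ge\ell\,\Phi_0$. This gives part 2. For part 3, note that $\rho_0^2\ge(1-\ell^{-2})n$. ∎

*Proof of Theorem 1.* The upper bound was proved in Section 4.1. For the lower bounds, use the *sign channel* on $\{\pm d^{-1/2}\}^d$:
$$
P_g(y)=\prod_{i=1}^d\frac{\exp(\sqrt d\,g_iy_i)}{2\cosh g_i}.
$$
It has $\Delta=I/\sqrt d$, $h=1$, $r=d$, and score $\xi=y-\mathbb Ey$. By Hoeffding's lemma,
$$
\ln\mathbb Ee^{\langle u,\xi\rangle}\le\frac{\|u\|^2}{2d}\qquad\text{for all }u\in\mathbb R^d. \tag{7}
$$

Let $\Theta$, $Q_y$ and $Q$ be as in Definition 9, and put $\eta=\mathbb E[\xi\mid\Theta]$. The Donsker–Varadhan inequality and (7) give, for every $u$,
$$
\mathrm{KL}(P_{y\mid\Theta}\,\|\,P_g)\ge\langle u,\eta\rangle-\frac{\|u\|^2}{2d}.
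$$
Take $u=d\eta$ and average over $\Theta$. This yields
$$
\frac d2\,\mathbb E\|\eta\|^2\le I(y;\Theta)\le\mathbb E_y\,\mathrm{KL}(Q_y\|Q)\le\frac{\mu^2}2 .
$$
So the channel has leakage $\tau=\mu/\sqrt d$, and $h/\tau=\sqrt d/\mu$.

Proposition 12 with $b=1$ now proves both lower bounds whenever $\ell$ is at least some absolute constant $\ell_*$. The first bound is vacuous if $d=1$ or $1\le\ell<\ell_*$, provided $C$ is large. For the second bound when $1\le\ell<\ell_*$, increase $\mu$ until $\ell=\ell_*$. This cannot increase $\mathcal R$, and it gives $\mathcal R=\Omega(n)$, while $\sqrt n+\mathcal E\le2n$. ∎

## 5 Lower Bound for General Workloads

*Proof of Theorem 2.* The upper bound was proved in Section 4.1. For the lower bounds we build a channel from the dual solution of $\gamma=\gamma_{\mathrm F}(W)$. Note that $\gamma\ge1$.

**The channel.** Let $p$ attain the maximum in Fact 6, and let $\nu$ give mass $p_j/2$ to each of $\pm w_j$. After a rotation, $\mathbb E_\nu\,yy^\top=\operatorname{diag}(\sigma_i^2)$, where $0\le\sigma_i\le1$ and $\sum_i\sigma_i=\gamma$. Put
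$$
\beta=1/\ell,\qquad\mathcal I=\{i:\sigma_i\ge\beta/d\},\qquad\gamma'=\sum_{i\in\mathcal I}\sigma_i\ge(1-\beta)\gamma,\qquad c=(\beta/d)^{5/2}.
$$
On the support of $\nu$, define
$$
P_g(y)=\nu(y)\Big(1+c\sum_{i\in\mathcal I}\sigma_i^{-3/2}\,y_i\tanh g_i\Big).
$$
The factor in parentheses lies in $[1-\beta,1+\beta]$ and has mean one under $\nu$. So this is a channel, with $\Delta_{ii}=c\sqrt{\sigma_i}$ for $i\in\mathcal I$ and $\Delta_{ii}=0$ otherwise. It has $h=c^2\gamma'$ and $r\ge\gamma'$.

For every $u$ we have $\max_j|\langle u,w_j\rangle|\ge\big(\sum_i\sigma_i^2u_i^2\big)^{1/2}$. Comparing support functions gives $\mathcal X_W\supseteq\operatorname{diag}(\sigma_i)\,\mathbb B$. Hence we may take $b=c^2/2$ in Proposition 12.

For $i\in\mathcal I$, the score is
$$
\xi_i=c^2\tanh'(g_i)\,\frac{y_i}{\sigma_i}\,\frac{\nu(y)}{P_g(y)},
$$
and its other coordinates vanish. The functions $y_i/\sigma_i$ are orthonormal under $\nu$. So for every unit vector $u$,
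$$
\mathbb E_{y\sim P_g}\langle u,\xi\rangle^2\le\frac{c^4}{1-\beta}. \tag{8}
$$

**The leakage.** Let $\lambda_y=dQ_y/dQ$ and $\bar\lambda=\mathbb E_y\lambda_y$. Since $\xi$ has mean zero, Bayes' rule gives
$$
\eta:=\mathbb E[\xi\mid\Theta]=\frac{\mathbb E_y[\xi\,(\lambda_y-1)]}{\bar\lambda}.
$$
By (8), the Cauchy–Schwarz inequality and the convexity of $1/x$,
$$
\mathbb E\|\eta\|^2=\mathbb E_Q\big[\bar\lambda\|\eta\|^2\big]\le\frac{c^4}{1-\beta}\,\mathbb E_{y,y'}\,\mathbb E_Q\frac{(\lambda_y-1)^2}{\lambda_{y'}}, \tag{9}
$$
where $y$ and $y'$ are independent with law $P_g$.

Closeness gives $\mathbb E_Q\lambda_y^\alpha\le e^{\alpha(\alpha-1)\mu^2/2}$ for $\alpha\ge1$ and for $\alpha\le0$. Taking $\alpha=2$ gives $\mathbb E_Q(\lambda_y-1)^2\le e^{\mu^2}-1$. Taking $\alpha=\pm5/\mu$ shows that $z=\mu^{-1}\ln\lambda_y$ satisfies $\mathbb E_Qe^{5|z|}=O(1)$. Since $|\lambda_y^{\pm1}-1|\le\mu|z|e^{|z|}$, it follows that $\|\lambda_y^{\pm1}-1\|_{L^4(Q)}=O(\mu)$. Therefore
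$$
\mathbb E_Q\frac{(\lambda_y-1)^2}{\lambda_{y'}}\le e^{\mu^2}-1+\|\lambda_y-1\|_{L^4(Q)}^2\,\|\lambda_{y'}^{-1}-1\|_{L^2(Q)}\le\mu^2(1+C\mu).
$$
By (9), the channel has leakage $\tau=c^2\mu\sqrt{(1+C\mu)/(1-\beta)}$.

**Conclusion.** The channel's parameter $\kappa'=h/\tau$ satisfies
$$
\frac{(1-\beta)^{3/2}}{\sqrt{1+C\mu}}\,\kappa\le\kappa'\le\kappa .
$$
Thus $\ell\le\ln(n/\kappa')\le\ell+O(1)$. Moreover, $r\ge\gamma/2$ and $\ln(2/b)=O(\ln(d\ell))$. The hypothesis of Proposition 12 therefore holds when $\ell\ge C\ln(2d)$ for a large enough $C$. Its parts 1 and 2 give the two lower bounds. ∎

## 6 Tight Bound under Approximate Differential Privacy

*Proof of Theorem 3.* Write $\lambda=\ln(1/\delta)$ and $\ell=\ln(n/\kappa)$. Since $\kappa\ge1$ and $n\ge C\kappa$, all of $n$, $\lambda$ and $\ell$ are large.

A $\mu$-private learner is $(\mu^2/2+\mu\sqrt{2\lambda},\,\delta)$-differentially private [BS16]. So Theorem 1 with $\mu=\varepsilon/(2\sqrt\lambda)$ gives the upper bound.

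For the lower bound, random signs give regret $\sqrt{n/2}$. This suffices if $\kappa\le n^{3/8}$, so assume $\kappa>n^{3/8}$. Following Steinke and Ullman [SU16], we repeat each input $k=\lfloor\lambda/(2\varepsilon)\rfloor$ times. By group privacy, zeroing $k$ inputs gives $(k\varepsilon,\delta')$-indistinguishable output laws, where
$$
\delta'\le\frac{\delta e^{k\varepsilon}}\varepsilon\le\frac{\sqrt\delta}\varepsilon\le\frac1{n^2\varepsilon}\le\frac1d .
$$
In this section, *close* means $(k\varepsilon,\delta')$-indistinguishable. Section 3 used only that closeness is preserved by mixing, so it still applies.

**The leakage of the sign channel.** Let $\eta=\mathbb E[\xi\mid\Theta]$ and $\chi=\langle\eta/\|\eta\|,\xi\rangle$, with $\chi=0$ when $\eta=0$. Then $\chi\le2$ and $\mathbb E[\chi\mid\Theta]=\|\eta\|$.

If $\Theta$ were drawn from $Q$, independently of $y$, then (7) would give $\Pr[\chi>z]\le e^{-dz^2/2}$ for $z>0$. By closeness, the true probability is at most $e^{k\varepsilon-dz^2/2}+\delta'$. Hence
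$$
\mathbb E\|\eta\|^2\le\mathbb E\max\{\chi,0\}^2\le\int_0^4\Big(\min\{1,e^{k\varepsilon-ud/2}\}+\delta'\Big)\,\mathrm du\le\frac{2k\varepsilon+6}d\le\frac{4\lambda}d .
$$
So the channel has leakage $1/\kappa_0$, where $\kappa_0=\frac12\sqrt{d/\lambda}$. Note that
$$
\frac\kappa8\le k\kappa_0\le\frac\kappa4,\qquad\kappa_0=\frac{\kappa\varepsilon}{2\lambda}\ge\frac{n^{1/8}}2 .
$$

**The stream.** Let $T=\min\{\lfloor n/k\rfloor,\lfloor\kappa_0^2\rfloor\}$ and $\ell_0=\ln(T/\kappa_0)$. The last display gives $T/\kappa_0\ge\frac14(n/\kappa)^{1/8}$, so $\ell_0\ge\ell/8-2$. Draw a $(T,q,\frac14)$-block with $q=\kappa_0\ell_0/200$. Present each $y_t$ for $k$ consecutive rounds, and pad the stream with zeros.

Since $T\le\kappa_0^2$, we have $\frac2T+\frac{4q\kappa_0}{T^2}\le(2+\ell_0)e^{-2\ell_0}$. So $L\ge\ell_0$, and Lemma 11 gives $\mathbb E\|Y\|\ge\kappa_0\ell_0/100$.

Let $\theta_t$ now denote the average of the learner's $k$ outputs while $y_t$ is presented. It depends only on $y_1,\dots,y_t$ and the coins, so Lemma 10 applies. For the sign channel, $y_t=\Delta\tanh G_t+\xi_t$. In the notation of the proof of Lemma 10,
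$$
\mathbb E\langle\theta_t,\xi_t\rangle=\mathbb E\langle\theta_t,\eta_t\rangle\le1/\kappa_0 .
$$
The learner thus gains at most $k(q+T/\kappa_0)\le k(q+\kappa_0)$. Its expected regret is at least
$$
k\kappa_0\Big(\frac{\ell_0}{100}-\frac{\ell_0}{200}-1\Big)=\Omega(\kappa\ell). \qquad∎
$$

## 7 Upper Bound on Stochastic Streams

*Proof of Proposition 4.* Use epochs of lengths $2^j$ for $j=0,1,\dots$. At the end of epoch $j$, add $N(0,\mu^{-2}I)$ to the sum of its inputs, and divide by $2^j$ to obtain $\hat m_j$. Output $0$ in epoch $0$ and $\hat m_j/\|\hat m_j\|$ throughout epoch $j+1$. Each input enters one sum, so the learner is $\mu$-private.

Let $m=\mathbb Ex_1$. Then $\mathbb E\|\sum_tx_t\|\le n\|m\|+\sqrt n$, which settles the case $m=0$. Otherwise,
$$
\|m\|-\Big\langle m,\frac{\hat m_j}{\|\hat m_j\|}\Big\rangle=\frac{\|m\|}2\Big\|\frac m{\|m\|}-\frac{\hat m_j}{\|\hat m_j\|}\Big\|^2\le2\min\Big\{\|m\|,\frac{\|\hat m_j-m\|^2}{\|m\|}\Big\}.
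$$
We have $\mathbb E\|\hat m_j-m\|^2\le2^{-j}+\kappa^24^{-j}$ with $\kappa=\sqrt d/\mu$. So epoch $j+1$ contributes at most
$$
4\big(2^{j/2}+\kappa\min\{u_j,1/u_j\}\big),\qquad u_j=2^j\|m\|/\kappa .
$$
Epoch $0$ contributes at most $1$. Summing the geometric series over $2^j\le n$ gives $O(\sqrt n+\kappa)$. ∎
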